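# Effort Maximization in Multi-Round Contest Games with Asymmetric Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer awards one prize to one of $n$ players with known, heterogeneous linear costs. She may hold $T$ successive lottery contests with concave impact functions. The winner of each round is public, and rules and strategies may depend on earlier winners. We characterize the contest and equilibrium that maximize total effort. Linear or constant impact functions suffice, and the prize goes to the player with the highest virtual value, which is given by an explicit likelihood ratio. Elimination contests never improve on the best single lottery, whereas a suitable rematch always does. Optimal effort approaches the first best exponentially in $T$, and we determine the exact rate for every cost profile. If at least four players share the lowest cost, this rate requires rounds with four active players and is not improved by more. If one player has strictly the lowest cost and the lotteries are unbiased, or have bounded multiplicative biases, the smallest possible loss is of order $1/T$.

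JEL Classification: C72, C73, D72

Keywords: Effort maximization, dynamic contests, favoritism, virtual values, number of active players

## 1 Introduction

The organizer of a contest chooses the rule by which a round is won and the way in which rounds are combined. Both choices affect how much effort the contestants exert. For contestants of unequal strength, the first choice is much better understood than the second.

Franke, Kanzow, Leininger and Väh [7, 8] found the effort maximizing weights of a single lottery among $n$ heterogeneous players. They showed that at least three players are active at the optimum if $n\ge3$. Fu and Wu [11] showed that head starts and nonlinear concave impact functions do not improve on this solution. Nevertheless, a single lottery can be far from the first best. If one player is much stronger than the others, it elicits about a quarter of his valuation. An all-pay auction with biases and head starts elicits all of it [9], but requires that efforts can be compared without noise.

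A designer who can only make noisy comparisons may make several of them. Gradstein and Konrad [12] compare elimination contests among identical players. Meyer [16] shows that it pays to bias a second round in favor of the first winner. Barbieri and Serena [2] find the optimal history-dependent biases for a best-of-three contest between two identical players. Fan, Kuang and Lu [6] design the prize rule for two asymmetric players who compete in several dimensions at once. Deng, Fu, Li and Wu [4] give a condition on the architecture under which a long sequence of battles dissipates almost all rent. Full extraction is also known for a different technology, based on Poisson breakthroughs [5].

We optimize over the architecture and the rules of all rounds jointly, for any number of heterogeneous players and any number $T$ of rounds. To our knowledge this problem has not been solved before. Each round is a lottery with concave impact functions and one publicly observed winner. Strategies depend on the history of winners. Let $v_1\ge\dots\ge v_n$ be the valuations in units of effort, so that $v_1$ is the first best. Our results are the following.

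1. If the designer selects the equilibrium, an optimal contest exists for every $T$ and is given by a recursion that contains no equilibrium constraints. The prize goes to the player with the highest *virtual value* $v_\nu(1-\Lambda_\nu)$, where $\Lambda_\nu$ is an explicit likelihood ratio (Theorem 3.2).
2. No elimination contest improves on the single lottery of [7]. Two rounds with a rematch always do (Theorem 3.4).
3. Optimal effort is $v_1-\rho^{T+O(\sqrt T)}$. If exactly one, two, three, or at least four players have the valuation $v_1$, then $\rho$ equals
$$0.962\ldots,\qquad \frac{\sqrt3}{2},\qquad \frac{4^{2/3}}{3},\qquad \frac{5^{3/4}}{4},$$
respectively (Theorem 4.1). In the last case, rounds with four active players are necessary and sufficient for the best rate (Theorem 4.5).
4. If $v_1>v_2$, then unbiased lotteries also approach the first best, with a unique equilibrium. However, the smallest possible loss is of order $1/T$, and it remains so for bounded weights (Theorem 5.1).

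All our upper bounds on effort hold for every equilibrium of the stated kind, pure or mixed.

Mathematically, the problem has an equilibrium constraint at each node of a tree. As in [11], we treat winning probabilities as the design variables. The main step is a product formula for equilibrium payoffs, which turns the design of a contest into the design of an adaptive statistical test. Likelihood ratios are familiar from moral hazard and were used for static contest design by Kirkegaard [15]. The term virtual value is borrowed from Myerson [17]. Adaptive tests of the kind that arises here are known to be governed by Chernoff exponents; see Hayashi [13] for two hypotheses and Ji, Mishra, Mosonyi and Wilde [14] for the exclusion of one among several. We prove the version that we need directly and then evaluate the exponent.

Section 2 describes the game and proves the payoff formula. Section 3 solves the designer's problem. Section 4 treats long contests, and Section 5 treats bounded biases. Two longer proofs are in the appendices.

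Notation: $N=\{1,\dots,n\}$, and $\Delta$ is the set of probability vectors on $N$. We write $\delta_{\nu\mu}$ for the Kronecker symbol, $\mathbf 1$ for the vector of ones, and $\circ$ for the componentwise product.

## 2 The Underlying Multi-Round Contest Game

There are $n\ge2$ risk-neutral players and a prize of value one. Player $\nu$ has marginal cost $\beta_\nu>0$. As in [7], this normalization covers heterogeneous valuations. We put $v_\nu:=1/\beta_\nu$ and assume $v_1\ge\dots\ge v_n$. Let $m$ be the number of players with $v_\nu=v_1$.

A *history* is a list $h\in N^t$ of the winners of the first $t$ rounds. A *contest of length $T$* consists of the following data.

- For each history of length less than $T$ there are impact functions $f_\nu:[0,\infty)\to[0,\infty)$, $\nu\in N$. They are continuous, nondecreasing, concave, and differentiable on $(0,\infty)$. Players with $f_\nu\not\equiv0$ are the *entrants* of the round, and there is at least one.
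- For each history $h$ of length $T$ there is a vector $\pi(h)\in\Delta$ of probabilities of receiving the prize.

In each round the players simultaneously choose efforts $x^\nu\ge0$, and $\nu$ wins with probability
$$p_\nu=\frac{f_\nu(x^\nu)}{\sum_{\mu\in N}f_\mu(x^\mu)} .$$
If the denominator is zero, all entrants are equally likely to win. For static design with success functions of this form, see [3, 11]. The payoff of $\nu$ is $\pi_\nu$ minus $\beta_\nu$ times the sum of his efforts. The designer can stop early by making $\pi$ independent of the remaining rounds.

A contest is *weighted* if all impact functions have the form $f_\nu(x)=\alpha_\nu x$ used in [7], where $\alpha_\nu>0$ may depend on the history. It is *unbiased* if all weights equal one. A constant impact function is a pure head start.

An *equilibrium* is a perfect public equilibrium. It assigns to each history $h$ independent, possibly mixed, efforts that form a Nash equilibrium of the current round, given the continuation payoffs $U_\nu(h\mu)\in[0,1]$ after a win of $\mu$. At the end, $U_\nu(h)=\pi_\nu(h)$. Expected total effort is
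$$F=\sum_{\nu\in N}v_\nu\big(E[\pi_\nu]-U_\nu(\emptyset)\big)\le v_1. \tag{1}$$
We call $v_1-F$ the *loss*.

For the realized efforts of a round, define the elasticities
$$e_\nu:=\frac{x^\nu f_\nu'(x^\nu)}{f_\nu(x^\nu)},$$
with $e_\nu:=0$ if $x^\nu=0$ or $f_\nu(x^\nu)=0$. Concavity gives $e_\nu\in[0,1]$. If $\mu$ wins the round, we assign to player $\nu$ the factor
$$\lambda^\mu_\nu(p,e):=1+e_\nu(p_\nu-\delta_{\nu\mu})\ge 0 .$$
Let $\Lambda_\nu$ be the product of his factors over all rounds.

**Theorem 2.1** *In every equilibrium of every contest, $U_\nu(\emptyset)=E[\pi_\nu\Lambda_\nu]$. Hence the expected effort of player $\nu$ is $E[\pi_\nu v_\nu(1-\Lambda_\nu)]$, and*
$$F=E\Big[\sum_{\nu\in N}\pi_\nu\,v_\nu(1-\Lambda_\nu)\Big]. \tag{2}$$

**Proof.** Fix a history $h$ and a best response $x^\nu>0$. Then $f_\nu(x^\nu)>0$, since otherwise zero effort would give the same outcome at lower cost. For all efforts of the other players,
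$$x^\nu\frac{\partial p_\mu}{\partial x^\nu}=e_\nu p_\mu(\delta_{\nu\mu}-p_\nu).$$
The right-hand side is bounded, so we may differentiate under the expectation. The first-order condition gives
$$\beta_\nu x^\nu=E\Big[\sum_\mu e_\nu p_\mu(\delta_{\nu\mu}-p_\nu)U_\nu(h\mu)\ \Big|\ h,x^\nu\Big]. \tag{3}$$
This also holds for $x^\nu=0$. Subtracting the expected cost from the expected continuation payoff yields
$$U_\nu(h)=E\Big[\sum_\mu p_\mu\lambda_\nu^\mu(p,e)\,U_\nu(h\mu)\ \Big|\ h\Big]. \tag{4}$$
Given $h\mu$, later play is independent of the current efforts. Iterating (4) therefore proves the first claim. The other claims follow as in (1). □

Since $\sum_\mu p_\mu\lambda^\mu_\nu=1$, the product $\Lambda_\nu$ is a likelihood ratio. For a pure equilibrium of a weighted contest, it compares actual play with a process in which $\nu$ wins each round with probability $p_\nu^2$ instead of $p_\nu$ whenever he is active. We call $v_\nu(1-\Lambda_\nu)$ the *virtual value* of player $\nu$.

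The next lemma recovers the rules of a round from its winning probabilities. Part (b) is the standard solution of the two-player lottery.

**Lemma 2.2** *Consider one round in which player $\nu$ has continuation payoff $W_\nu^\mu$ if $\mu$ wins.*

(a) *Let $p\in\Delta$, and put*
$$D_\nu:=W^\nu_\nu-\sum_\mu p_\mu W^\mu_\nu,\qquad K:=\{\nu\mid p_\nu D_\nu>0\}.$$
*Let $f_\nu(x)=\beta_\nu x/D_\nu$ for $\nu\in K$ and $f_\nu\equiv p_\nu$ otherwise. Then the efforts $x^\nu=v_\nu p_\nu\max\{D_\nu,0\}$ form a Nash equilibrium with winning probabilities $p$.*

(b) *Let $f_\nu(x)=\alpha_\nu x$ with $\alpha_\nu>0$ for all $\nu$. Suppose that the players $\nu\ge3$ have zero continuation payoffs and that their wins are treated as wins of player 2. Suppose also that $d_1:=W^1_1-W^2_1>0$ and $d_2:=W_2^2-W_2^1>0$. Then the Nash equilibrium is unique. It satisfies $p_1/p_2=\alpha_1v_1d_1/(\alpha_2v_2d_2)$, and the payoffs of players 1 and 2 are $W_1^2+p_1^2d_1$ and $W_2^1+p_2^2d_2$.*

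**Proof.** (a) At the stated efforts, every player $\nu$ has impact $p_\nu$. Players outside $K$ cannot change their impact. For $\nu\in K$ we have $0<p_\nu<1$, and the impact $y\ge0$ gives the payoff
$$W_\nu^\nu-\frac{D_\nu}{y+1-p_\nu}-D_\nu y .$$
This function is concave and stationary at $y=p_\nu$.

(b) The players $\nu\ge3$ exert no effort. If one of the other two chooses zero with certainty, his opponent has no best response. Hence both have strictly concave payoffs in equilibrium, and both choose a deterministic positive effort. The first-order conditions $\beta_\nu x^\nu=p_1p_2d_\nu$ have a unique solution, which gives the stated formulas. □

## 3 Effort Maximization: Existence and Characterization of Solution

Let $F_T$ be the supremum of $F$ over all contests of length $T$ and all their equilibria. For $\Lambda\in[0,\infty)^n$ define
$$V_0(\Lambda):=\max_{\nu\in N} v_\nu(1-\Lambda_\nu),\qquad
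V_{t+1}(\Lambda):=\max_{p\in\Delta,\ e\in\{0,1\}^n}\ \sum_{\mu\in N}p_\mu V_t\big(\Lambda\circ\lambda^\mu(p,e)\big). \tag{5}$$
By induction, every $V_t$ is continuous and convex, and the maxima are attained. The recursion ignores whether the players are willing to generate the probabilities $p$. The following construction shows that they can be induced to do so at no cost to the designer.

**Algorithm 3.1**

(S.0) Set $\Lambda(\emptyset):=\mathbf 1$.

(S.1) For $t=0,\dots,T-1$ and $h\in N^t$, choose a maximizer $(p(h),e(h))$ in the definition of $V_{T-t}(\Lambda(h))$. Set $\Lambda(h\mu):=\Lambda(h)\circ\lambda^\mu(p(h),e(h))$.

(S.2) For $h\in N^T$, give the prize to a player who maximizes $v_\nu(1-\Lambda_\nu(h))$.

(S.3) Going backwards through the histories, choose impact functions and efforts by Lemma 2.2 (a), with $p=p(h)$ and $W_\nu^\mu=U_\nu(h\mu)$.

**Theorem 3.2** *For all $n\ge2$, all costs and all $T\ge1$, the following statements hold.*

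(a) *$F_T=V_T(\mathbf 1)$.*

(b) *Algorithm 3.1 produces a contest and a pure equilibrium with total effort $F_T$. All its impact functions are linear or constant.*

(c) *In every equilibrium with total effort $F_T$, the prize goes almost surely to a player with the highest virtual value.*

**Proof.** Consider any equilibrium of any contest, and let $\Lambda^{(t)}$ be the vector of products over the first $t$ rounds. The sum in (5) is convex in $e$. It is therefore at most $V_{t+1}(\Lambda)$ for all $e\in[0,1]^n$. Conditioning on the past and on the current efforts shows that $V_{T-t}(\Lambda^{(t)})$ is a supermartingale. By (2),
$$F\le E\big[V_0(\Lambda^{(T)})\big]\le V_T(\mathbf 1). \tag{6}$$

Now consider the output of Algorithm 3.1. By Lemma 2.2 (a), it is an equilibrium with winning probabilities $p(h)$. Define $\tilde U_\nu(h):=\pi_\nu(h)$ for $h\in N^T$, and for shorter histories
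$$\tilde U_\nu(h):=\sum_\mu p_\mu(h)\,\lambda^\mu_\nu(p(h),e(h))\,\tilde U_\nu(h\mu).$$
Steps (S.1) and (S.2) give $V_T(\mathbf 1)=\sum_\nu v_\nu(E[\pi_\nu]-\tilde U_\nu(\emptyset))$. With $p=p(h)$ and $e=e(h)$, the actual payoffs satisfy
$$\begin{aligned}
U_\nu(h)&=\sum_\mu p_\mu U_\nu(h\mu)-p_\nu\max\{D_\nu,0\}\\
&\le\sum_\mu p_\mu U_\nu(h\mu)-e_\nu p_\nu D_\nu
=\sum_\mu p_\mu\lambda^\mu_\nu(p,e)U_\nu(h\mu).
\end{aligned}$$
The coefficients in the last sum are nonnegative, so backward induction gives $U_\nu\le\tilde U_\nu$. By (1), $F\ge V_T(\mathbf 1)$. Together with (6), this proves (a) and (b). For an optimal equilibrium the first inequality in (6) is an equality, which is (c). □

**Example 3.3** Let $T=1$. The winner $\mu$ has the virtual value $v_\mu e_\mu(1-p_\mu)\ge0$, and all other virtual values are nonpositive. Hence
$$F_1=\max_{p\in\Delta}\sum_\nu v_\nu p_\nu(1-p_\nu). \tag{7}$$
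The support $K$ of the maximizer has $k\ge2$ elements, and $v_\nu(1-2p_\nu)$ is constant on $K$. Solving for $p$ gives
$$F_1=\frac14\Big[\sum_{\nu\in K}\frac1{\beta_\nu}-\frac{(k-2)^2}{\sum_{\nu\in K}\beta_\nu}\Big],$$
which is the value in [7, Theorem 4.3]. ◇

Call a contest an *elimination contest* if an entrant who fails to win a round never receives the prize. Group sizes, seeding, byes and biases may depend on the history in any way.

**Theorem 3.4** *For all costs, the following statements hold.*

(a) *Every equilibrium of an elimination contest of any length satisfies $F\le F_1$.*

(b) *$F_2>F_1$.*

**Proof.** (a) Let $Q_\nu$ be the product of $p_\nu$ over the rounds that $\nu$ enters, and let $A_\nu$ be the event that he wins all of them. Put $Z_\nu:=1/Q_\nu$ on $A_\nu$ and $Z_\nu:=0$ elsewhere. Each round contributes to $Z_\nu$ a factor with conditional mean at most one, so $E[Z_\nu]\le1$.

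Outside $A_\nu$ we have $\pi_\nu=0$. On $A_\nu$ we have $\Lambda_\nu\ge Q_\nu$, because $1-e_\nu(1-p_\nu)\ge p_\nu$. The Cauchy–Schwarz inequality and Theorem 2.1 give
$$E[\pi_\nu]^2\le E[\pi_\nu Q_\nu]\,E[\pi_\nu Z_\nu]\le U_\nu(\emptyset).$$
By (1) and (7), $F\le\sum_\nu v_\nu E[\pi_\nu](1-E[\pi_\nu])\le F_1$.

(b) In the first step of (5), use $e=\mathbf 1$ and the maximizer $p$ of (7). Fix $i\ne j$ with $p_i,p_j>0$. If $i$ does not win, use $e=0$ in the second step, which leaves all virtual values unchanged. If $i$ wins, use $e=\mathbf 1$, and let $i$ and $j$ win the second round with probabilities $1-\varepsilon$ and $\varepsilon$.

This rematch preserves the expected virtual value of $i$, which was the highest. If $j$ wins it, the virtual values of $i$ and $j$ are
$$v_i\big(1-p_i(2-\varepsilon)\big)\qquad\text{and}\qquad v_j\big(1-(1+p_j)\varepsilon\big).$$
As $\varepsilon\to0$, the first tends to $v_i(1-2p_i)=v_j(1-2p_j)$ and the second to the larger number $v_j$. For small $\varepsilon>0$, the rematch therefore strictly raises the expected maximum. Thus $V_2(\mathbf 1)>V_1(\mathbf 1)$. □

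**Example 3.5** Let $n=2$ and $v_1=v_2=1$, so that $F_1=1/2$. Hold an unbiased round, and give its winner the weight 3 in a second round that decides the prize. In the second round each player exerts $3/16$, and the payoffs are $9/16$ and $1/16$. In the first round each player therefore exerts $1/8$. Total effort is $5/8$. The bias in favor of the first winner is of the kind studied in [16]. ◇

## 4 Effort Maximization: Long Contests

We now determine how fast the loss vanishes. Define
$$\rho_1:=\min_{s,p\in[0,1]}\big[p^{1+s}+(1-p)(1+p)^s\big],\qquad
\rho_k:=\frac{(k+1)^{1-1/k}}{k}\quad(k=2,3,4). \tag{8}$$
The bracket equals one on the boundary of the square and $5/(3\sqrt3)<1$ at $(s,p)=(1/2,1/3)$. Hence $0<\rho_1<1$, and every minimizer is interior. Numerically,
$$\rho_1\approx0.9621,\qquad\rho_2\approx0.8660,\qquad\rho_3\approx0.8399,\qquad\rho_4\approx0.8359,$$
and the minimum in (8) is attained near $(s,p)=(0.47,0.33)$.

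**Theorem 4.1** *Let $k=\min\{m,4\}$. There is a constant $C$, depending only on $v_1,\dots,v_n$, such that for all $T\ge1$*
$$e^{-C\sqrt T}\rho_k^T\ \le\ v_1-F_T\ \le\ 2v_1\rho_k^T .$$
*The same bounds hold if the designer is restricted to weighted contests.*

The upper bound follows from Proposition 4.2, and the lower bound from Proposition 4.4 with $j=m$.

**Proposition 4.2** *Let $1\le k\le\min\{m,4\}$. There is a weighted contest of length $T$ with a pure equilibrium in which only the players $1,\dots,\max\{k,2\}$ are active and the loss is at most $2v_1\rho_k^T$. For $k\le2$, this contest has no other equilibrium.*

**Proof.** The remaining players have weight one and never receive the prize, so they exert no effort. Their wins are counted as wins of player 2. Let $w_\nu$ be the number of wins of $\nu$. We prescribe the same winning probabilities in every round.

For $k\ge2$, prescribe $p_\nu=1/k$ for $\nu\le k$, and set
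$$\pi_\nu:=\frac{(k+1)^{w_\nu}}{\sum_{\mu\le k}(k+1)^{w_\mu}}.$$
For $k=1$, take a minimizer $(s,p)$ in (8), prescribe $(p_1,p_2)=(p,1-p)$, and set
$$\pi_1:=\frac{1}{1+p^{w_1}(1+p)^{w_2}},\qquad\pi_2:=1-\pi_1 .$$

We implement these probabilities by backward induction. Suppose that this has been done after $h$ with positive weights and with positive efforts of all designated players. By (4), $U_\nu(h\mu)$ is then an average of $\pi_\nu$ over the future numbers of wins, with coefficients that do not depend on $\mu$. Transferring a win from a rival to a designated player $\nu$ strictly increases $\pi_\nu$. Hence $U_\nu(h\nu)>U_\nu(h\mu)$ for $\mu\ne\nu$, and $D_\nu>0$. Lemma 2.2 (a) gives the required weights at $h$. For $k\le2$, Lemma 2.2 (b) gives uniqueness at each step.

For $k\ge2$ we have $\Lambda_\nu=(1+1/k)^T(k+1)^{-w_\nu}$. Thus $\sum_\nu\pi_\nu\Lambda_\nu$ is the harmonic mean of $\Lambda_1,\dots,\Lambda_k$. It is at most their geometric mean, which equals $\rho_k^T$. By (2), the loss is at most $v_1\rho_k^T$.

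For $k=1$ we have $\pi_1=1/(1+\Lambda_1)$. The effort of player 1 alone is
$$v_1\Big(1-E\Big[\frac{2\Lambda_1}{1+\Lambda_1}\Big]\Big)\ge v_1\big(1-2E[\Lambda_1^s]\big)=v_1(1-2\rho_1^T).\qquad\square$$

In the contest for $k=1$, the strongest player is handicapped so that he wins only about a third of the rounds, whatever his cost advantage. He still receives the prize with probability at least $1-\rho_1^T$.

The converse rests on an inequality for a single round, which is proved in Appendix A.

**Lemma 4.3** *Let $p\in\Delta$ and $j\ge1$. Let $s\in[0,1]^n$ have at most $j$ positive entries and satisfy $\sum_\nu s_\nu\le1$. Then*
$$\Phi(s,p):=\sum_{\mu:\,p_\mu>0}p_\mu\prod_{\nu\in N}(1+p_\nu-\delta_{\nu\mu})^{s_\nu}\ \ge\ \rho_{\min\{j,4\}}.$$

**Proposition 4.4** *Let $j\ge1$ and $k=\min\{j,4\}$. Consider an equilibrium of a contest of length $T$ in which, almost surely, at most $j$ of the players $1,\dots,m$ exert positive effort in any one round. Then the loss is at least $e^{-C\sqrt T}\rho_k^T$, where $C$ depends only on $v_1,\dots,v_n$.*

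**Proof.** Put $v_{n+1}:=0$. By (2),
$$v_1-F=E\Big[\sum_\nu\pi_\nu(v_1-v_\nu+v_\nu\Lambda_\nu)\Big]\ge(v_1-v_{m+1})\,E\big[\min\{1,\Lambda_1,\dots,\Lambda_m\}\big]. \tag{9}$$
Let $\eta:=1/(4n\sqrt T)$, and for $y\in\mathbb R^m$ let
$$G(y):=-\frac1\eta\ln\Big(1+\sum_{\nu\le m}e^{-\eta y_\nu}\Big).$$
Then $G(y)\le\min\{0,y_1,\dots,y_m\}$. The gradient $s=\nabla G(y)$ is nonnegative, with sum less than one. The second derivative in a direction $\xi$ is $-\eta$ times the variance of a random variable with values in $\{0,\xi_1,\dots,\xi_m\}$. Hence
$$G(y+\xi)\ge G(y)+s\cdot\xi-\frac\eta2\|\xi\|_\infty^2 .$$

Condition on the first $t$ rounds and on the efforts in the next round. Put $y_\nu:=\ln\Lambda^{(t)}_\nu$. For $p_\mu>0$, put $\xi^\mu_\nu:=\ln\lambda^\mu_\nu(p,e)$. Since $p_\mu\le\lambda_\nu^\mu\le2$, these quantities are almost surely finite, and
$$e^{s\cdot\xi^\mu}\le2,\qquad p_\mu\|\xi^\mu\|_\infty^2\le p_\mu\ln^2(2/p_\mu)\le2 .$$
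The inequality between the arithmetic and geometric means gives $\lambda_\nu^\mu\ge(1+p_\nu-\delta_{\nu\mu})^{e_\nu}$. At most $j$ of the numbers $s_\nu e_\nu$ are positive. Applying Lemma 4.3 to these numbers, we obtain
$$\sum_{\mu:\,p_\mu>0} p_\mu e^{G(y+\xi^\mu)}\ge e^{G(y)}\sum_{\mu:\,p_\mu>0} p_\mu e^{s\cdot\xi^\mu}\Big(1-\frac\eta2\|\xi^\mu\|^2_\infty\Big)\ge e^{G(y)}(\rho_k-2n\eta).$$
Iteration from $y=0$ shows that the last expectation in (9) is at least
$$(m+1)^{-4n\sqrt T}\Big(\rho_k-\frac1{2\sqrt T}\Big)^T .$$
Since $\rho_k>0.8$, the claim follows. □

The two propositions also yield a counterpart of the three-player theorem [7, Theorem 4.9]. Let $F_T^{(j)}$ be the supremum of total effort over the equilibria of contests of length $T$ in which, almost surely, no round has more than $j$ active players. These players may change from round to round.

**Theorem 4.5** *Let $m\ge4$ and $j\ge2$. Then*
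$$\lim_{T\to\infty}\big(v_1-F_T^{(j)}\big)^{1/T}=\rho_{\min\{j,4\}}.$$
*In particular, for all sufficiently large $T$, every equilibrium with total effort $F_T$ has, with positive probability, a round with at least four active players.*

**Proof.** Apply Propositions 4.2 and 4.4 with $k=\min\{j,4\}$. The last statement follows from $\rho_3>\rho_4$. □

For identical players and a single round, (7) gives $F_1=v_1(1-1/n)$, so every additional player is useful. In a long contest, players beyond the fourth do not improve the exponential rate. On the other hand, no schedule of pairwise matches attains that rate, however many players take part.

## 5 Effort Maximization: Bounded Bias

The preceding results place no bound on the weights. If $v_1>v_2$, a small loss requires both that rents are dissipated and that almost all effort comes from player 1. We show that this is possible without any bias in the individual rounds, but only at a much slower rate. The rule $\pi$ may still treat the players differently.

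**Theorem 5.1** *Let $v_1>v_2$.*

(a) *Every equilibrium of a weighted contest of length $T$ with all weights in $[1,\bar\alpha]$ satisfies*
$$v_1-F\ge\frac{v_1-v_2}{4\bar\alpha T}.$$

(b) *There is a constant $C$, depending only on $v_1$ and $v_2$, such that for every $T$ some unbiased contest of length $T$ has a unique equilibrium, and this equilibrium satisfies $v_1-F\le C/T$.*

**Proof.** (a) Let $X$ be the expected total effort of player 1 and $R$ that of all other players. Consider a history $h$ and a best response $x^1>0$. Since continuation payoffs lie in $[0,1]$, equation (3) gives
$$\beta_1x^1\le E\big[p_1(1-p_1)\mid h,x^1\big]\le\frac{\bar\alpha}{x^1}\,E\Big[\sum_{\nu\ge2}x^\nu\ \Big|\ h\Big].$$
Multiply by $x^1$, take expectations and sum over the rounds. The Cauchy–Schwarz inequality yields $X^2/T\le\bar\alpha v_1R$.

Payoffs are nonnegative, so $X/v_1+R/v_2\le1$. Consequently
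$$v_1-F=v_1-X-R\ge(v_1-v_2)\Big(1-\frac X{v_1}\Big)\ge(v_1-v_2)\frac R{v_2}.$$
If $X\le v_1/2$, the first of these inequalities proves the claim. Otherwise $R\ge v_1/(4\bar\alpha T)$, and the second one does.

Part (b) is proved in Appendix B. □

For $v_1>v_2$, part (a) also shows that a weighted contest can attain the rate of Theorem 4.1 only if some ratios of weights grow exponentially in $T$.

## 6 Final Remarks

Total effort in a sequence of lotteries is the expected virtual value of the player who receives the prize. This identity reduces the joint choice of architecture and biases to the recursion (5), whose first step is the solution of [7]. It also shows where the gains from further rounds come from: a player who has lost must keep a chance of receiving the prize. If there is a single strongest player, the architecture alone can bring effort arbitrarily close to the first best, and unrestricted favoritism reduces the number of rounds needed for a loss of $\varepsilon$ from order $1/\varepsilon$ to order $\ln(1/\varepsilon)$.

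Our analysis uses linear costs, complete information, and strategies that depend only on the public list of winners. It does not cover concealed results, or stages in which one effort decides several places, as in [10]. Theorem 3.2 and the constructions with three or four active players rely on the designer's choice of equilibrium. Finally, head starts do not affect the exponential rate, but we do not know whether they can strictly increase total effort for a fixed $T\ge2$.

## References

[1] D. ABREU, D. PEARCE, AND E. STACCHETTI: *Toward a theory of discounted repeated games with imperfect monitoring.* Econometrica 58, 1990, pp. 1041–1063.

[2] S. BARBIERI AND M. SERENA: *Biasing dynamic contests between ex-ante symmetric players.* Games and Economic Behavior 136, 2022, pp. 1–30.

[3] A. DASGUPTA AND K.O. NTI: *Designing an optimal contest.* European Journal of Political Economy 14, 1998, pp. 587–603.

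[4] S. DENG, Q. FU, J. LI, AND Z. WU: *On rent dissipation in dynamic multi-battle contests.* arXiv:2604.20192, 2026.

[5] J.C. ELY, G. GEORGIADIS, S. KHORASANI, AND L. RAYO: *Optimal feedback in contests.* Review of Economic Studies 90, 2023, pp. 2370–2394.

[6] S. FAN, Z. KUANG, AND J. LU: *Generalized multidimensional contests with asymmetric players: Equilibrium and optimal prize design.* arXiv:2602.21564, 2026.

[7] J. FRANKE, C. KANZOW, W. LEININGER, AND A. VÄH: *Effort maximization in asymmetric N-person contest games.* Ruhr Economic Papers 130, 2009.

[8] J. FRANKE, C. KANZOW, W. LEININGER, AND A. SCHWARTZ: *Effort maximization in asymmetric contest games with heterogeneous contestants.* Economic Theory 52, 2013, pp. 589–630.

[9] J. FRANKE, W. LEININGER, AND C. WASSER: *Optimal favoritism in all-pay auctions and lottery contests.* European Economic Review 104, 2018, pp. 22–37.

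[10] Q. FU AND J. LU: *The optimal multi-stage contest.* Economic Theory 51, 2012, pp. 351–382.

[11] Q. FU AND Z. WU: *On the optimal design of biased contests.* Theoretical Economics 15, 2020, pp. 1435–1470.

[12] M. GRADSTEIN AND K.A. KONRAD: *Orchestrating rent seeking contests.* Economic Journal 109, 1999, pp. 536–545.

[13] M. HAYASHI: *Discrimination of two channels by adaptive methods and its application to quantum system.* IEEE Transactions on Information Theory 55, 2009, pp. 3807–3820.

[14] K. JI, H.K. MISHRA, M. MOSONYI, AND M.M. WILDE: *Barycentric bounds on the error exponents of quantum hypothesis exclusion.* arXiv:2407.13728, 2024.

[15] R. KIRKEGAARD: *Contest design with stochastic performance.* American Economic Journal: Microeconomics 15, 2023, pp. 201–238.

[16] M.A. MEYER: *Biased contests and moral hazard: Implications for career profiles.* Annales d'Économie et de Statistique 25/26, 1992, pp. 165–187.

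[17] R.B. MYERSON: *Optimal auction design.* Mathematics of Operations Research 6, 1981, pp. 58–73.

## A Proof of Lemma 4.3

For $j=1$ the lemma is the definition of $\rho_1$. For $j\ge2$ we reduce it to an inequality for one player at a time.

Let $K:=\{\nu\mid s_\nu p_\nu>0\}$ and $r_\nu:=p_\nu/(1+p_\nu)$. The inequality between the arithmetic and geometric means gives
$$\Phi(s,p)=\frac{1-\sum_{\nu\in K}p_\nu(1-r_\nu^{s_\nu})}{\prod_{\nu\in K}(1-r_\nu)^{s_\nu}}\ge\frac{1-\sum_{\nu\in K}p_\nu(1-r_\nu^{s_\nu})}{1-\sum_{\nu\in K}s_\nu r_\nu}.$$
For scalars $s\ge0$ and $p\in(0,1]$, put
$$H_k(s,p):=p(1-r^s)-\rho_k s r,\qquad r=\frac p{1+p}.$$
Then $\Phi(s,p)\ge\rho_k$ follows from
$$\sum_{\nu\in K}H_k(s_\nu,p_\nu)\le1-\rho_k. \tag{10}$$

For $k\in\{2,3,4\}$, let $t:=\ln(k+1)/k$ and $z:=e^{-t}$, so that $\rho_k=z(k+1)/k$. Define
$$a_k:=z\Big(t-\frac1k\Big),\qquad b_k:=1-z\,\frac{k+3}{k+1},\qquad c_k:=\frac zk\Big(\frac2{k+1}-t\Big).$$
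These constants satisfy
$$a_k+b_k+kc_k=1-\rho_k. \tag{11}$$
Their values, rounded to six decimals, are as follows.

| $k$ | $a_k$ | $b_k$ | $c_k$ |
|---|---|---|---|
| 2 | 0.028467 | 0.037750 | 0.033879 |
| 3 | 0.081117 | 0.055059 | 0.007959 |
| 4 | 0.101889 | 0.063764 | −0.000394 |

**Lemma A.1** *For $k\in\{2,3,4\}$, $s\ge0$ and $p\in(0,1]$,*
$$H_k(s,p)\le a_ks+\max\{0,\ b_kp+c_k\}.$$

**Proof.** We omit the index $k$. Put $\ell:=\ln(1+1/p)$, so that $r=e^{-\ell}$ and $1/p=e^\ell-1$. Let
$$Z(\ell):=(\rho e^{-\ell}+a)\frac{e^\ell-1}{\ell}=\rho\int_{-1}^0e^{\theta\ell}\,d\theta+a\int_0^1e^{\theta\ell}\,d\theta .$$
Then
$$H(s,p)-as=p\big[1-e^{-s\ell}-s\ell Z(\ell)\big].$$
If $Z(\ell)\ge1$, the bracket is nonpositive and we are done.

Put $\tau:=-\ln Z$. The two integrands above, including their coefficients and divided by $Z(\ell)$, form a probability density on $[-1,1]$. Its variance is $-\tau''(\ell)$. Thus $\tau$ is concave, and $I:=\{\ell>0\mid Z(\ell)<1\}$ is an interval. For $\ell\in I$, the maximum of the bracket over $s$ is $\zeta(\tau(\ell))$, where
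$$\zeta(y):=1-(1+y)e^{-y}.$$
It remains to prove
$$\zeta(\tau(\ell))\le b+c(e^\ell-1)\qquad(\ell\in I). \tag{12}$$

At $\ell_0:=\ln(k+1)$, direct calculation gives $\tau(\ell_0)=t>0$ and $\tau'(\ell_0)=2/\ell_0-(k+1)/k$. Hence
$$\zeta(t)=b+kc,\qquad\zeta'(t)\tau'(\ell_0)=(k+1)c .$$
So both sides of (12) have the same value and derivative at $\ell_0\in I$.

The function $\sqrt\zeta$ is increasing and concave on $(0,\infty)$. Indeed, $\zeta'(y)=ye^{-y}$ and $\zeta''(y)=(1-y)e^{-y}$, so the bounds $\zeta(y)\le y^2/2$ and $1-y\le e^{-y}$ give $2\zeta\zeta''\le(\zeta')^2$. Therefore the square root of the left side of (12) is concave on $I$.

For $k=2,3$ we have $b>c>0$. The right side $(b-c)+ce^\ell$ is then log-convex, so its square root is convex. The common tangent at $\ell_0$ separates the two square roots, which proves (12).

For $k=4$ we have $c<0$ and need a quantitative estimate. Since $Z(\ln25)=1.008\ldots>1$ and $\ln 5\in I$, we have $I\subset(0,\ln25)$. On $I$, the density above is at least $\min\{\rho/25,a\}>1/30$. Its variance is therefore at least $\frac1{30}\cdot\frac23$, that is, $\tau''\le-1/45$.

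Put $d:=\ell-\ln5<\ln5$ and $\varepsilon:=-5c/\zeta(t)$. From $\zeta(t)=0.06218\ldots$ and $\zeta'(t)=0.26907\ldots$ we get $0<\varepsilon<0.032$ and $\zeta'(t)/\zeta(t)>4$. Since $\sqrt\zeta$ is increasing and concave,
$$\sqrt{\frac{\zeta(\tau(\ell))}{\zeta(t)}}\le1+\frac{\zeta'(t)}{2\zeta(t)}\Big(\tau'(\ell_0)d-\frac{d^2}{90}\Big)\le1-\frac{\varepsilon d}2-0.02\,d^2 .$$
The right side of (12) equals $\zeta(t)(1-y)$, where $y:=\varepsilon(e^d-1)$ satisfies $|y|<1$. For $d\le\ln5$ we have $e^d-1\le d+d^2$ and $|e^d-1|\le2.5|d|$. Thus
$$\sqrt{1-y}\ge1-\frac y2-\frac{y^2}2\ge1-\frac{\varepsilon d}2-\Big(\frac\varepsilon2+\frac{25}8\varepsilon^2\Big)d^2\ge1-\frac{\varepsilon d}2-0.02\,d^2 .$$
The last two displays prove (12). □

We can now complete the proof of Lemma 4.3. For $j=2,3$ we have $c_j>0$ and $|K|\le j$. Summing Lemma A.1 over $K$ and using (11) gives (10) with $k=j$.

Let $j\ge4$. Call $\nu\in K$ *large* if $p_\nu\ge1/100$. For a large index, $b_4p_\nu+c_4>0$. For any other index in $K$ and $k=3,4$,
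$$H_k(s_\nu,p_\nu)\le s_\nu p_\nu\ln(1+1/p_\nu)\le s_\nu\frac{\ln101}{100}\le a_ks_\nu .$$
If at least four indices are large, then $c_4<0$ gives
$$\sum_{\nu\in K}H_4(s_\nu,p_\nu)\le a_4+b_4+4c_4=1-\rho_4,$$
and hence $\Phi\ge\rho_4$. If at most three are large, then $c_3>0$ gives
$$\sum_{\nu\in K}H_3(s_\nu,p_\nu)\le a_3+b_3+3c_3=1-\rho_3,$$
and hence $\Phi\ge\rho_3>\rho_4$. □

## B Proof of Theorem 5.1 (b)

After rescaling efforts we may assume $v_1=1$ and $v_2=v\in(0,1)$. The players $\nu\ge3$ never receive the prize, and their wins count as wins of player 2. We construct the contest forwards and use promised payoffs as the state, in the manner of [1].

A *state* is a pair $u=(u_1,u_2)\ge0$ with
$$g(u):=1-u_1-u_2/v\ge0 .$$
Here $u_i$ stands for $v_iU_i$. A state is *terminal* if $g(u)=0$. The contest then stops with $(\pi_1,\pi_2)=(u_1,u_2/v)$.

A *move* consists of numbers $p_1,p_2,S>0$ with $p_1+p_2=1$. If $i$ wins and $j$ is the other player, the successor of $u$ is given by
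$$u_i'=u_i+(1-p_i^2)p_iS,\qquad u_j'=u_j-p_j^3S. \tag{13}$$
Both successors must be states. If they describe the continuation payoffs, then $v_id_i=p_iS$ in Lemma 2.2 (b). The unbiased round therefore has a unique equilibrium, with winning probabilities $p_1,p_2$ and payoffs described by $u$.

Suppose that a rule for choosing moves leads from $u^0$ to a terminal state $u^{\rm end}$ within $T$ moves along *every* path. By backward induction, it defines an unbiased contest with a unique equilibrium. The effort of player 1 is $E[u_1^{\rm end}]-u_1^0$, so
$$v_1-F\le u_1^0+E[u_2^{\rm end}]/v. \tag{14}$$

We first show how to force termination. Let $\Psi(u):=\min\{u_1^2u_2^3,\ u_1^3u_2^2\}\le1$. Constants in $O(\cdot)$ depend only on $v$.

**Lemma B.1** *From any state with $u_1,u_2>0$, a terminal state can be reached along every path within $O(\Psi(u)^{-1/6})$ moves.*

**Proof.** Suppose first that $0<g(u)\le\frac v4\min\{u_1,u_2\}$. With $(p_1,p_2)=(1,v)/(1+v)$, both outcomes in (13) reduce $g$ by $2p_1^2p_2S$. Take
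$$S=\frac{g(u)}{2p_1^2p_2}\le\frac{4g(u)}v\le\min\{u_1,u_2\}.$$
Both successors are then nonnegative and terminal.

Suppose now that $g(u)>\frac v4\min\{u_1,u_2\}$. Put
$$M:=(\sqrt{u_1}+\sqrt{u_2})^2,\qquad p_i:=\sqrt{u_i/M},\qquad q:=\min\{p_1,p_2\}.$$
Take $S=\eta M$, where $\eta$ is the largest number in $(0,1/24]$ for which both successors satisfy $g\ge0$. Suppose that $i$ wins, and put $z:=\eta p_j$. Then $u_i$ is multiplied by $1+z(1+p_i)/p_i\ge1+2z$, and $u_j$ by $1-z$. Hence $\Psi$ is multiplied by at least
$$(1+2z)^2(1-z)^3\ge(1+4z)(1-3z)\ge1+z/2 .$$

We claim that $z\ge v^3q/64$ if this successor is not terminal. This is clear if $\eta=1/24$. Otherwise the other successor is terminal, which means
$$\frac{(1-p_j^2)p_jS}{v_j}-\frac{p_i^3S}{v_i}=g(u)>\frac v4q^2M .$$
The left side is at most $2qS/v$, so $\eta\ge v^2q/8$. It is also positive, so $p_j>vp_i^3$, and hence $p_j\ge v/8$. This proves the claim.

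Finally, $q\ge\frac12\sqrt{\min\{u_1,u_2\}}\ge\frac12\Psi^{1/6}$. Every move that does not end the contest thus multiplies $\Psi$ by at least $1+v^3\Psi^{1/6}/256$. Since $\Psi\le1$, it reduces $\Psi^{-1/6}$ by at least a positive constant depending only on $v$. □

**The construction.** It suffices to consider large $T$. For bounded $T$, we may use a constant allocation and enlarge $C$. Let $L:=\lfloor T/3\rfloor$ and $u^0:=(1/L,1/L)$.

In the *main phase*, a counter $\tau$ starts at $2L$ and falls by one after each move. At the state $u$ we choose
$$p_2=q:=\frac{200}{\tau\sqrt{u_1}},\qquad S:=\frac{u_1}{10}.$$
If a win of player 1 would make $g$ negative, we reduce $S$ so that this win leads to a terminal state. The main phase ends as soon as one of the following occurs:

(i) the state is terminal;

(ii) $u_1<L^{-5/4}$;

(iii) the counter reaches $\tau_0:=\lceil L^{7/8}\rceil$.

If the state is then not terminal, we continue with Lemma B.1.

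**Feasibility.** Every move of the main phase has $q\le200L^{-1/4}$, which is arbitrarily small for large $L$. A win of player 2 therefore increases $g$. Along every path, $u_1\ge0.9L^{-5/4}$. The sum of all decrements of $u_2$ is at most
$$\sum q^3S=O\Big(L^{5/8}\sum_{\tau>\tau_0}\tau^{-3}\Big)=O(L^{-9/8}).$$
Thus $u_2\ge1/(2L)$ throughout the main phase, and all successors are states. At its end, $\Psi$ is at least a constant multiple of $L^{-23/4}$. Lemma B.1 then needs $O(L^{23/24})$ moves, which is at most $L$ for large $L$. Every path therefore ends within $3L\le T$ moves.

**The probability that Lemma B.1 is needed.** For $b\in\{1/2,4\}$, let $Y_b:=u_1^{-b}$ at nonterminal states and $Y_b:=0$ at terminal states. In a move with unreduced $S$, the coordinate $u_1$ is multiplied by $1+q/5+O(q^2)$ with probability $1-q$, and by at least $0.9$ with probability $q$. The expected factor by which $Y_b$ changes is therefore at most
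$$1+q\big(0.9^{-b}-1-b/5\big)+O(q^2)\le1-q/25. \tag{15}$$
Here we used that the expression in parentheses is less than $-0.045$ for both values of $b$. In a move with reduced $S$, the expected factor is at most $0.9^{-b}q$, which is also at most $1-q/25$.

Hence $Y_4$ is a nonnegative supermartingale during the main phase. It starts at $L^4$ and exceeds $L^5$ if a nonterminal state satisfies (ii). That event has probability at most $1/L$.

For $\tau_0\le\tau\le2L$, let $R_\tau$ be the event that the counter reaches $\tau$ and neither (i) nor (ii) has occurred by then. Let $y_\tau$ be the expectation of $u_1^{-1/2}$ at that time, multiplied by the indicator of $R_\tau$. Since $u_1\le1$, we have $P(R_\tau)\le y_\tau$. For $\tau>\tau_0$, the bound (15) and the Cauchy–Schwarz inequality give
$$y_{\tau-1}\le y_\tau-\frac8\tau E\big[u_1^{-1};R_\tau\big]\le y_\tau-\frac8\tau\max\{y_\tau^2,y_\tau\}.$$
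The quadratic term gives $1/y_{\tau-1}\ge1/y_\tau+8/\tau$ as long as $y_{\tau-1}>0$. Summing over $L<\tau\le2L$ shows that $y_L\le1$. The linear term gives $y_{\tau-1}\le(1-1/\tau)^8y_\tau$. Consequently
$$P(R_\tau)\le\min\{1,(\tau/L)^8\}\qquad(\tau_0\le\tau\le2L). \tag{16}$$
In particular, $P(R_{\tau_0})=O(1/L)$. Altogether, Lemma B.1 is needed with probability $O(1/L)$.

**The loss.** By (13), a move of the main phase increases $u_2$ in expectation by
$$(1-q)q^2S\le4000/\tau^2 .$$
By (16), the expected value of $u_2$ at the end of the main phase is at most
$$\frac1L+4000\sum_{\tau=1}^{2L}\frac{\min\{1,(\tau/L)^8\}}{\tau^2}=O(1/L).$$
The remaining moves take place with probability $O(1/L)$ and end with $u_2\le v$. Thus $E[u_2^{\rm end}]=O(1/L)$, and (14) gives $v_1-F=O(1/T)$. □
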